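\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\iu}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Characterization of the Variation Spaces of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel and Xu proved that on a bounded domain the Barron, Radon BV and spectral Barron spaces are variation spaces. We give a short, self-contained proof, which includes both of their exact norm identities. The extensions needed for these identities are obtained as weak limits of finite networks. The spectral Barron identity then follows from Fatou's lemma for all orders $s\geq 0$ at once, without constructing a representing measure. The Radon BV identity follows from the definition of the semi-norm and the Fourier slice formula.
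\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain and $\D\subset L^2(\Omega)$ a bounded dictionary. Write
\[
 \Sigma(\D)=\Big\{\sum_{j=1}^n a_jh_j:\ n\in\mathbb{N},\ h_j\in\D,\ \sum_{j=1}^n|a_j|\leq 1\Big\}.
\]
The variation norm \cite{KS} is the norm whose closed unit ball is the closure of this set in $L^2(\Omega)$, that is,
\[
 \|f\|_{\D}=\inf\{c>0:\ f/c\in\overline{\Sigma(\D)}\}.
\]
The functions of finite norm form the variation space $\K(\D)$. Two dictionaries are central to the approximation theory of shallow networks:
\begin{align*}
 \mathbb{P}_k&=\{\sigma_k(\omega\cdot x+b):\ \omega\in S^{d-1},\ b\in[c_1,c_2]\}, && k=0,1,2,\dots,\\
 \mathbb{F}_s&=\{(1+|\xi|)^{-s}e^{2\pi\iu\xi\cdot x}:\ \xi\in\R^d\}, && s\geq 0.
\end{align*}
Here $\sigma_k(t)=t^k\mathbf{1}_{\{t\geq 0\}}$, and both $-c_1$ and $c_2$ exceed $\sup_\Omega|x|$. Scalars are real for $\mathbb{P}_k$ and complex for $\mathbb{F}_s$.

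The main result of Siegel and Xu \cite{SX} identifies these variation norms with three quantities defined on $\R^d$. They are the Barron norm $\|\cdot\|_{\mathcal{B}}$ of E, Ma and Wu \cite{EMW}, the Radon BV semi-norm $|\cdot|_{(k+1)}$ of Ongie, Willett, Soudry and Srebro \cite{OWSS} and Parhi and Nowak \cite{PN}, and the spectral norm going back to Barron \cite{B}. Let $\mathcal{P}_k$ denote the polynomials of degree at most $k$. Then for $f\in L^2(\Omega)$,
\begin{align}
 \|f\|_{\mathbb{P}_1}&\eqsim\inf_{F|_\Omega=f}\|F\|_{\mathcal{B}},\label{main-barron}\\
 \inf_{p\in\mathcal{P}_k}\|f+p\|_{\mathbb{P}_k}&=\frac{1}{k!}\inf_{F|_\Omega=f}|F|_{(k+1)},\label{main-radon}\\
 \|f\|_{\mathbb{F}_s}&=\inf_{F\in L^1(\R^d),\ F|_\Omega=f}\ \int_{\R^d}(1+|\xi|)^s|\hat F(\xi)|\,d\xi.\label{main-spectral}
\end{align}

Their proofs start from an integral representation theorem for compact dictionaries \cite[Lemma 3]{SX}, established with Bochner integrals and the theorems of Pettis and Prokhorov. For \eqref{main-spectral}, the representing measure is then converted into a density by means of a corrected Gaussian cutoff. Compactness fails when $s=0$, and this case receives a separate proof by the Hahn--Banach and Riesz theorems. Related treatments also work with measures; see \cite{F} for atomic norms over locally compact parameter sets, \cite{R} for restrictions of Fourier--Stieltjes transforms, and \cite[Section 8.2.1]{OP} for the spectral Barron space.

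Our main simplification is to take limits of the networks themselves. Networks converging to $f$ on $\Omega$ are already defined on $\R^d$, and any weak limit of them extends $f$. After multiplication by a cutoff, their Fourier transforms converge pointwise, and Fatou's lemma gives the harder half of \eqref{main-spectral}. This removes the representation theorem, the passage from measures to densities, and the special case $s=0$. The use of a cutoff of nearly unit norm, with the submultiplicativity of the weight, is taken from \cite{SX}. We build the cutoff by a classical convolution argument \cite[Section 2.6]{Ru}. Lower semicontinuity under weak limits is itself a standard device, and it underlies the theory of representation costs of Ongie and Parhi \cite{OP}.

The proof of \eqref{main-radon} in \cite{SX}, like the related one in \cite{PN2}, relies on the structure theory of the Radon BV space, namely its null space and its direct sum decomposition \cite[Lemma 19 and Theorem 22]{PN}. We assume neither result and use one computation on test functions instead. This computation is the transpose of the Green's function identity \cite[Lemma 17]{PN}. Testing against functions with vanishing moments, and so identifying a function up to a polynomial, is familiar in this setting from \cite{PN,BDRV,NU}. What we gain is that no Banach space structure, projection onto the null space, or inversion theorem for distributions has to be set up.

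Section \ref{sec-basic} contains two general lemmas. We prove \eqref{main-barron} and \eqref{main-radon} in Section \ref{sec-relu}, and for completeness we recover the one-dimensional theorem of \cite{SX} in Section \ref{sec-one}. Section \ref{sec-spectral} proves \eqref{main-spectral} and can be read directly after Section \ref{sec-basic}.

\section{Two Basic Properties of $\K(\D)$}\label{sec-basic}

We identify functions that agree almost everywhere. We write $\langle f,u\rangle=\int fu\,dx$ and $\hat u(\xi)=\int u(x)e^{-2\pi\iu\xi\cdot x}dx$, and $\|\mu\|$ is the total variation of a measure $\mu$. The first lemma is the well-known fact that a closed convex set contains its averages.

\begin{lemma}\label{lem-average}
Let $\mu$ be a finite scalar measure on a measurable space $\Theta$. Let $h_\theta(x)$ be bounded and measurable on $\Theta\times\Omega$, with $\|h_\theta\|_\D\leq 1$ for all $\theta$. Then $f=\int h_\theta\,d\mu(\theta)$ satisfies $\|f\|_\D\leq\|\mu\|$.
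\end{lemma}
\begin{proof}
We may assume $\|\mu\|=1$. If $f\notin\overline{\Sigma(\D)}$, separation gives $u\in L^2(\Omega)$ with $|\langle f,u\rangle|>1\geq|\langle h,u\rangle|$ for all $h\in\overline{\Sigma(\D)}$. But Fubini's theorem gives $|\langle f,u\rangle|\leq\int|\langle h_\theta,u\rangle|\,d|\mu|\leq 1$.
\end{proof}

The second lemma produces extensions. It applies to $\mathbb{P}_k$, and with $k=0$ to every $\mathbb{F}_s$.

\begin{lemma}\label{lem-extend}
Suppose that the elements of $\D$ are given as functions on $\R^d$ with a common bound $|h(x)|\leq C(1+|x|)^k$. If $\|f\|_\D\leq 1$, then there are $f_n\in\Sigma(\D)$ and an extension $F$ of $f$, obeying the same bound, such that
\[
 \langle f_n,u\rangle\to\langle F,u\rangle\qquad\text{whenever }(1+|x|)^ku\in L^1(\R^d).
\]
\end{lemma}
\begin{proof}
Take $f_n\in\Sigma(\D)$ converging to $f$ in $L^2(\Omega)$. The functions $(1+|x|)^{-k}f_n$ are bounded by $C$ in $L^\infty(\R^d)=L^1(\R^d)^*$, so a subsequence has a weak-$*$ limit $(1+|x|)^{-k}F$. Testing against $u\in L^2(\Omega)$, extended by zero, shows that $F=f$ on $\Omega$.
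\end{proof}

\section{Identification of $\K(\mathbb{P}_k)$ with the Barron and Radon BV Spaces}\label{sec-relu}

The Barron norm $\|F\|_{\mathcal{B}}$ is the infimum of $\mathbb{E}_\rho[|a|(|\omega|_1+|b|)]$ over the probability measures $\rho$ on $\R\times\R^d\times\R$ for which $F(x)=\mathbb{E}_\rho[a\sigma_1(\omega\cdot x+b)]$. As in \cite{SX}, the comparison with $\|\cdot\|_{\mathbb{P}_1}$ comes down to single neurons.

\begin{proposition}\label{prop-barron}
For $f\in L^2(\Omega)$,
\[
 \min(1,c_2)\,\|f\|_{\mathbb{P}_1}\leq\inf_{F|_\Omega=f}\|F\|_{\mathcal{B}}\leq\big(\sqrt d+\max(-c_1,c_2)\big)\|f\|_{\mathbb{P}_1}.
\]
\end{proposition}
\begin{proof}
Let $|\omega|=1$. On $\Omega$ we have $\sigma_1(\omega\cdot x+c_2)+\sigma_1(-\omega\cdot x+c_2)=2c_2$, so $\|1\|_{\mathbb{P}_1}\leq 1/c_2$. Moreover, $\sigma_1(\omega\cdot x+b)$ vanishes on $\Omega$ if $b<c_1$, and equals $\sigma_1(\omega\cdot x+c_2)+b-c_2$ there if $b>c_2$. By homogeneity, for all $\omega\in\R^d$ and $b\in\R$,
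\[
 \|\sigma_1(\omega\cdot x+b)\|_{\mathbb{P}_1}\leq\max(|\omega|,|b|/c_2)\leq\frac{|\omega|_1+|b|}{\min(1,c_2)}.
\]
Lemma \ref{lem-average}, applied to the nonzero neurons divided by this bound, gives the left inequality.

Now let $\|f\|_{\mathbb{P}_1}\leq 1$, and take $f_n\in\Sigma(\mathbb{P}_1)$ converging to $f$. Their coefficients define discrete measures of total variation at most $1$ on the compact set $S^{d-1}\times[c_1,c_2]$. Along a subsequence these converge weak-$*$ to some $\mu$. Then $f_n$ converges pointwise to $F(x)=\int\sigma_1(\omega\cdot x+b)\,d\mu$, so $F$ extends $f$. If $\mu\neq 0$, draw $(\omega,b)$ from $|\mu|/\|\mu\|$ and set $a=\|\mu\|\,d\mu/d|\mu|$. Since $|a|\leq 1$ and $|\omega|_1\leq\sqrt d$, the right inequality follows.
\end{proof}

This is the dependence on $d$ that the proof in \cite{SX} gives. The statement of \cite[Proposition 4]{SX} has the factor $\sqrt d$ in the lower bound as well, which cannot hold uniformly in $d$: on the unit ball, $\|1\|_{\mathcal{B}}\leq 1$ while $\|1\|_{\mathbb{P}_1}\geq 1/(1+c_2)$.

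We next recall the Radon BV semi-norm \cite{PN,BDRV}. Let $Z=S^{d-1}\times\R$, and let $\mathcal{R}u(\omega,t)$ be the integral of $u$ over the hyperplane $\omega\cdot x=t$. The semi-norm is the total variation of
\[
 \frac{1}{2(2\pi)^{d-1}}\,\partial_t^{k+1}(-\partial_t^2)^{\frac{d-1}{2}}\mathcal{R}F,
\]
understood by duality as follows. Let $\mathcal{S}_0(\R^d)$ and $\mathcal{S}_0(Z)$ consist of the Schwartz functions all of whose moments, in $x$ and in $t$ respectively, vanish. Fourier transforms on $Z$ are taken in $t$. With $m(r)=(-2\pi\iu r)^{k+1}$, the transpose of the operator above is
\begin{equation}\label{def-A}
 A\psi(x)=\frac12\int_{S^{d-1}}\int_\R m(r)\hat\psi(\omega,r)e^{2\pi\iu r\omega\cdot x}|r|^{d-1}dr\,d\omega.
\end{equation}
One sets $|F|_{(k+1)}=\|\mu\|$ if $(1+|x|)^{-k}F\in L^\infty(\R^d)$ and $\mu$ is a finite measure on $Z$ with
\begin{equation}\label{def-radon}
 \langle F,A\psi\rangle=\int_Z\psi\,d\mu\qquad\text{for all }\psi\in\mathcal{S}_0(Z).
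\end{equation}
Otherwise $|F|_{(k+1)}=\infty$. There is at most one such $\mu$. Indeed, for smooth $a$ on the sphere, \eqref{def-radon} determines $\int a(\omega)e^{-2\pi\iu rt}d\mu$ for $r\neq 0$, and hence for all $r$ by continuity.

\begin{theorem}\label{thm-radon}
The identity \eqref{main-radon} holds for all $k\geq 0$ and $f\in L^2(\Omega)$.
\end{theorem}

The proof rests on the fact that $A$ undoes the operation of testing against neurons,
\[
 Tu(\omega,t)=\int_{\R^d}\sigma_k(\omega\cdot x-t)u(x)\,dx=\int_t^\infty(\tau-t)^k\,\mathcal{R}u(\omega,\tau)\,d\tau.
\]

\begin{lemma}\label{lem-slice}
The operator $A$ maps $\mathcal{S}_0(Z)$ into $\mathcal{S}_0(\R^d)$, and $T$ maps $\mathcal{S}_0(\R^d)$ into $\mathcal{S}_0(Z)$. On these spaces,
\[
 ATu=k!\,u,\qquad\|TA\psi\|_\infty\leq k!\,\|\psi\|_\infty.
\]
\end{lemma}
\begin{proof}
We claim that for $r\neq 0$,
\begin{equation}\label{symbols}
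 \widehat{A\psi}(r\omega)=\frac{m(r)\hat\psi(\omega,r)+m(-r)\hat\psi(-\omega,-r)}{2},\qquad
 \widehat{Tu}(\omega,r)=\frac{k!\,\hat u(r\omega)}{m(r)}.
\end{equation}
Membership in $\mathcal{S}_0$ means that the Fourier transform is Schwartz and vanishes to infinite order at frequency zero. This property survives multiplication by $m^{\pm1}$ and the change between Cartesian and polar coordinates, since these operations cost only powers of $|r|^{\pm 1}$ in each derivative. So both right-hand sides are transforms of functions in $\mathcal{S}_0$.

The first formula is now \eqref{def-A}, read as Fourier inversion in polar coordinates. For the second, let $g$ be the inverse transform of its right-hand side. Fubini's theorem gives the slice formula $\widehat{\mathcal{R}u}(\omega,r)=\hat u(r\omega)$. Hence $(-\partial_t)^{k+1}g=k!\,\mathcal{R}u=(-\partial_t)^{k+1}Tu$. Both $g$ and $Tu$ tend to zero as $t\to+\infty$, so $g=Tu$.

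Substituting each formula of \eqref{symbols} into the other gives $ATu=k!\,u$ and
\[
 TA\psi(\omega,t)=\frac{k!}{2}\big[\psi(\omega,t)+(-1)^{k+1}\psi(-\omega,-t)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-radon}]
Suppose that $\|f+p\|_{\mathbb{P}_k}\leq 1$ with $p\in\mathcal{P}_k$, and apply Lemma \ref{lem-extend} to $f+p$. By the definition of $T$, every $f_n\in\Sigma(\mathbb{P}_k)$ satisfies $|\langle f_n,u\rangle|\leq\|Tu\|_\infty$ for $u\in\mathcal{S}_0(\R^d)$. Since polynomials annihilate $\mathcal{S}_0(\R^d)$, we get
\[
 |\langle F-p,A\psi\rangle|=\lim_{n\to\infty}|\langle f_n,A\psi\rangle|\leq k!\,\|\psi\|_\infty\qquad\text{for all }\psi\in\mathcal{S}_0(Z).
\]
By the Hahn--Banach and Riesz theorems, this says that $|F-p|_{(k+1)}\leq k!$. As $F-p$ extends $f$, scaling gives ``$\geq$'' in \eqref{main-radon}.

Conversely, let $F$ be an extension of $f$ with finite semi-norm, and let $\mu$ be its measure in \eqref{def-radon}. Put
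\[
 h_{\omega,t}(x)=\sigma_k(\omega\cdot x-t)-\mathbf{1}_{\{t<-c_2\}}(\omega\cdot x-t)^k,\qquad G=\frac1{k!}\int_Zh_{\omega,t}\,d\mu.
\]
We have $|h_{\omega,t}(x)|\leq(c_2+|x|)^k$; when $t<-c_2$, this is because $h_{\omega,t}(x)=0$ unless $\omega\cdot x<t<0$. On $\Omega$, the function $h_{\omega,t}$ belongs to $\mathbb{P}_k$ if $-t\in[c_1,c_2]$ and vanishes otherwise. Thus $\|G\|_{\mathbb{P}_k}\leq\|\mu\|/k!$ by Lemma \ref{lem-average}. For $u\in\mathcal{S}_0(\R^d)$, Fubini's theorem and Lemma \ref{lem-slice} give
\[
 \langle G,u\rangle=\frac1{k!}\int_ZTu\,d\mu=\frac1{k!}\langle F,ATu\rangle=\langle F,u\rangle.
\]
So the Fourier transform of $p=G-F$ is supported at the origin, and $p$ is a polynomial. Its growth forces $p\in\mathcal{P}_k$, and $\|f+p\|_{\mathbb{P}_k}=\|G\|_{\mathbb{P}_k}\leq|F|_{(k+1)}/k!$.
\end{proof}

The version with full norms \cite[Corollary 1]{SX} follows by the usual finite-dimensional argument.

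\begin{corollary}\label{cor-norm}
We have $\mathcal{P}_k\subset\K(\mathbb{P}_k)$ and, with constants independent of $f$,
\[
 \|f\|_{\mathbb{P}_k}\eqsim\inf_{F|_\Omega=f}|F|_{(k+1)}+\|f\|_{L^2(\Omega)}.
\]
\end{corollary}
\begin{proof}
The dictionary contains $(\omega\cdot x+b)^k$ for all $b$ in an interval. Its span therefore contains every $(\omega\cdot x)^j$ with $j\leq k$, and these span $\mathcal{P}_k$. Since the dictionary is bounded, $\|\cdot\|_{L^2(\Omega)}\lesssim\|\cdot\|_{\mathbb{P}_k}$, and on $\mathcal{P}_k$ the two norms are equivalent. Hence for $p\in\mathcal{P}_k$,
\[
 \|f\|_{\mathbb{P}_k}\lesssim\|f+p\|_{\mathbb{P}_k}+\|p\|_{L^2(\Omega)}\lesssim\|f+p\|_{\mathbb{P}_k}+\|f\|_{L^2(\Omega)}.
\]
Take the infimum over $p$ and apply Theorem \ref{thm-radon}. For the reverse bound, take $p=0$.
\end{proof}

\section{The Space $\K(\mathbb{P}_k)$ in One Dimension}\label{sec-one}

In this section derivatives are taken in the sense of distributions on $(-1,1)$, and values at $-1$ are limits from the right.

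\begin{theorem}
Let $\Omega=[-1,1]$. Then $f\in\K(\mathbb{P}_k)$ if and only if $f^{(k)}\in BV$, and
\[
 \|f\|_{\mathbb{P}_k}\eqsim\sum_{j=0}^{k-1}|f^{(j)}(-1)|+\|f^{(k)}\|_{BV}.
\]
\end{theorem}
\begin{proof}
If $\mu=f^{(k+1)}$ is a finite measure, Taylor's formula reads
\[
 f(x)=p(x)+\frac1{k!}\int_{(-1,1)}\sigma_k(x-t)\,d\mu(t),\qquad p(x)=\sum_{j=0}^k\frac{f^{(j)}(-1)}{j!}(x+1)^j.
\]
Since $\|f^{(k)}\|_{BV}\eqsim|f^{(k)}(-1)|+\|\mu\|$ and $\mathcal{P}_k\subset\K(\mathbb{P}_k)$, the right-hand side in the theorem is equivalent to $\|p\|_{\mathbb{P}_k}+\|\mu\|$. Lemma \ref{lem-average} gives $\|f-p\|_{\mathbb{P}_k}\leq\|\mu\|/k!$. It remains to show that $\|f\|_{\mathbb{P}_k}\leq 1$ makes $f^{(k+1)}$ a measure of total variation at most $k!$. For $v\in C_c^\infty(-1,1)$, the bound $|\langle h,v^{(k+1)}\rangle|\leq k!\,\|v\|_\infty$ holds for $h\in\mathbb{P}_k$ by integration by parts, and it passes to $\overline{\Sigma(\mathbb{P}_k)}$.
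\end{proof}

\section{Identification of $\K(\mathbb{F}_s)$ with the Spectral Barron Space}\label{sec-spectral}

Fix $s\geq 0$. For $g\in L^1(\R^d)$ and $\eta\in\R^d$, write
\[
 N(g)=\int_{\R^d}(1+|\xi|)^s|\hat g(\xi)|\,d\xi,\qquad h_\eta(x)=(1+|\eta|)^{-s}e^{2\pi\iu\eta\cdot x}.
\]

\begin{theorem}\label{thm-spectral}
For every $f\in L^2(\Omega)$,
\[
 \|f\|_{\mathbb{F}_s}=\inf\{N(g):\ g\in L^1(\R^d),\ g|_\Omega=f\}.
\]
The infimum is unchanged if $g$ is required to have compact support.
\end{theorem}

We first treat the constant function, which amounts to finding a good cutoff.

\begin{lemma}\label{lem-cutoff}
For every $\epsilon>0$ there is $\phi\in C_c^\infty(\R^d)$ with $\phi=1$ on $\Omega$ and $N(\phi)<1+\epsilon$.
\end{lemma}
\begin{proof}
Choose $r>1$ with $r^d<1+\epsilon$, and a smooth $v$ with $\mathbf{1}_{\{|x|\leq 1\}}\leq v\leq\mathbf{1}_{\{|x|\leq r\}}$. Put $w(x)=v(x/r^2)$ and $\chi=(v*w)/\|v\|_1$. Then $\chi(x)=1$ for $|x|\leq r^2-r$. The Cauchy--Schwarz inequality and Plancherel's theorem give
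\[
 \|\hat\chi\|_1\leq\frac{\|v\|_2\|w\|_2}{\|v\|_1}=r^d\,\frac{\|v\|_2^2}{\|v\|_1}\leq r^d.
\]
Let $\phi(x)=\chi(\delta x)$. For small $\delta>0$ it equals $1$ on $\Omega$, and $N(\phi)=\int(1+\delta|\xi|)^s|\hat\chi(\xi)|\,d\xi\to\|\hat\chi\|_1$ as $\delta\to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-spectral}]
Let $g\in L^1(\R^d)$ extend $f$, with $N(g)<\infty$. By Fourier inversion, $f=\int h_\xi\,(1+|\xi|)^s\hat g(\xi)\,d\xi$ on $\Omega$, so $\|f\|_{\mathbb{F}_s}\leq N(g)$ by Lemma \ref{lem-average}.

Conversely, let $\|f\|_{\mathbb{F}_s}\leq 1$. Take $f_n$ and $F$ from Lemma \ref{lem-extend}, and $\phi$ from Lemma \ref{lem-cutoff}. Since $1+|\xi+\eta|\leq(1+|\xi|)(1+|\eta|)$, we have
\[
 N(\phi h_\eta)=\int_{\R^d}\frac{(1+|\xi+\eta|)^s}{(1+|\eta|)^s}\,|\hat\phi(\xi)|\,d\xi\leq N(\phi)
\]
for every $\eta$, and hence $N(\phi f_n)\leq N(\phi)$. Choosing $u(x)=\phi(x)e^{-2\pi\iu\xi\cdot x}$ in Lemma \ref{lem-extend} shows that $\widehat{\phi f_n}(\xi)\to\widehat{\phi F}(\xi)$ for every $\xi$. By Fatou's lemma,
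\[
 N(\phi F)\leq\liminf_{n\to\infty}N(\phi f_n)\leq 1+\epsilon.
\]
The function $\phi F$ is bounded, compactly supported and equal to $f$ on $\Omega$. Letting $\epsilon\to0$ and scaling finishes the proof.
\end{proof}

\section{Conclusion}

In each of the identities \eqref{main-radon} and \eqref{main-spectral}, one inequality holds because a closed convex set contains its averages, and the other because a bound on finite networks passes to a weak limit. Neither step needs the dictionary to be compact. The proofs also use no regularity of $\Omega$, so \eqref{main-barron}--\eqref{main-spectral} hold on every bounded measurable set of positive measure.

\end{document}
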